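# The Rate-Exponent-Distortion Region of Testing Against Independence with an Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor, Alice, sends a rate-$R$ message about a finite-alphabet memoryless source to a decision center, Bob, who tests against independence. An eavesdropper, Eve, reads the message, has arbitrarily correlated side information, and estimates a sensitive sequence. For every type-I error probability $\epsilon\in[0,1)$, we give a single-letter characterization of the tradeoff between the rate, Bob's type-II error exponent, and Eve's distortion and equivocation under the null hypothesis. It extends to testing against conditional independence when Eve also observes the conditioning sequence. The optimal scheme describes a list of codewords, and it may spend the type-I error probability on decoy messages that Eve cannot recognize. Decoys can be strictly better than silence. We also find the optimal exponent when the hypothesis itself must be hidden from an Eve who faces the same kind of test as Bob. Finally, we show that the natural extension of our formula fails when Eve lacks the conditioning sequence. The same example shows that the Song–Cuff–Poor inner bound for distortion-based secrecy can be loose by an arbitrarily large factor.

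## I. Introduction

Monitoring and alert systems rely on remote sensors that report to a decision center over links that others can overhear. The center has to distinguish a null hypothesis $\mathcal H_0$ from an alternative $\mathcal H_1$. It makes a type-I error if it declares $\mathcal H_1$ under $\mathcal H_0$, and a type-II error in the opposite case. The largest type-II error exponent under a rate constraint was found by Ahlswede and Csiszár [1] for testing against independence, and by Rahman and Wagner [2] for testing against conditional independence.

An eavesdropper was added to this model in [3], [4]. Faour, Hamad, Sarkiss and Wigger [5] solved testing against independence under equivocation constraints, for every type-I error probability $\epsilon$. Their optimal sensor is silent with probability $\epsilon$ and otherwise uses ordinary quantization. Privacy against the decision center itself was studied in [6].

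Equivocation, however, does not determine how well the eavesdropper can estimate the data. Following Yamamoto [7], one can measure secrecy directly by the distortion of her best estimate. For this criterion, Sreekumar and Gündüz [4] gave an inner bound and proved it tight under a less-noisy condition on her side information. To our knowledge, the region was unknown without such a condition, even for testing against independence with vanishing type-I error probability.

Theorem 1 determines the region for all $\epsilon\in[0,1)$, all finite-alphabet side information and all bounded distortion measures, jointly with an equivocation constraint. Secrecy is measured under $\mathcal H_0$. Testing against conditional independence is included, provided that the eavesdropper observes the conditioning sequence. The solution has two features that are absent under equivocation alone.

- The sensor describes an exponentially long list of codewords. In the binary example of [5], this yields an exponent of $0.25$ bit with a message that does not reduce the eavesdropper's distortion. The single-layer formula gives exponent zero there.
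- With probability up to $\epsilon$, the sensor may send a decoy that the eavesdropper cannot tell from a true message. In an example, decoys double the distortion obtained with silence.

Theorem 2 uses the same tools to hide the hypothesis itself from an eavesdropper who also faces a test against (conditional) independence. Theorem 3 shows that our formula does not extend in the natural way to an eavesdropper without the conditioning sequence. It also answers, in the negative, the question of Song, Cuff and Poor [9] whether their inner bound is optimal.

Our two-layer code builds on Schieler and Cuff [8], where our list rate appears as a secret-key rate, and on [9], where the receiver resolves the list with its side information. Deception as a security goal is discussed in [10]. The converse uses the telescoping identity of Körner and Marton [11, Ch. 15] and a change of measure as in [5], [12]. It needs two further steps. We classify outcomes by the eavesdropper's posterior probability that the test accepts. We then delete a few positions to restore a Markov chain, in the spirit of wringing [13].

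*Notation:* Logarithms are to base 2, $h$ is the binary entropy function, and $[a]^+=\max\{a,0\}$. We write $\mathrm{KL}(\cdot\|\cdot)$ for relative entropy and $\|\cdot\|$ for total variation distance, with values in $[0,1]$. Probability mass function is abbreviated pmf, and $o(1)$ refers to $n\to\infty$.

## II. Problem Setup and Main Results

Let $P=P_{SXYWZ}$ be a pmf on finite alphabets with $P_X>0$. The sources are distributed as follows:

$$\text{under }\mathcal H_0:\quad (S^n,X^n,Y^n,W^n,Z^n)\sim P^{\otimes n},\tag{1}$$

$$\text{under }\mathcal H_1:\quad (X^n,Y^n,W^n)\sim (P_{XW}P_{Y|W})^{\otimes n}.\tag{2}$$

Alice observes $X^n$, Bob observes $(Y^n,W^n)$, and Eve observes $(Z^n,W^n)$. A constant $W$ gives testing against independence. The sequence $S^n$ is to be protected; it may, for instance, equal $X^n$ or $Y^n$. We abbreviate $O=(S,Y,W,Z)$.

Alice applies a randomized encoder to $X^n$ and sends $M\in\mathcal M_n$. Bob's decision is a function of $(M,Y^n,W^n)$, with type-I and type-II error probabilities $\alpha_n$ and $\beta_n$.

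Fix a distortion measure $d:\mathcal S\times\hat{\mathcal S}\to[0,d_{\max}]$ with $\hat{\mathcal S}$ finite, and write $d(S|A)=\min_\phi \mathbb E\,d(S,\phi(A))$. Eve's distortion and equivocation, both computed under $\mathcal H_0$, are

$$D_n=\frac1n\sum_{i=1}^n d(S_i|MW^nZ^n),\qquad \Delta_n=\frac1nH(X^n|MW^nZ^n).\tag{3}$$

**Definition 1.** A nonnegative tuple $(R,\theta,D,\Delta)$ is *$\epsilon$-achievable* if some sequence of encoders and decision rules satisfies

$$\begin{gathered}\limsup \tfrac1n\log|\mathcal M_n|\le R,\qquad \limsup\alpha_n\le\epsilon,\qquad \liminf-\tfrac1n\log\beta_n\ge\theta,\\ \liminf D_n\ge D,\qquad \liminf\Delta_n\ge\Delta.\end{gathered}\tag{4}$$

Consider a pmf $Q$ of $(G,U,V,X,O)$, where $G\in\{0,1\}$ and $U,V$ are finite. Let $Q^g$ be $Q$ conditioned on $G=g$, and let a subscript $g$ refer to $Q^g$. Put

$$\rho_g=I_g(U;Z|W)+I_g(UV;X|WZ),\tag{5}$$

$$\eta_g=I_g(UV;Y|W)-I_g(V;Z|UW).\tag{6}$$

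**Definition 2.** The pmf $Q$ is an *$(R,\theta)$-mode* if

$$Q=Q_G\,P_{XO}\,Q_{UV|GX}\tag{7}$$

and the following conditions hold:

(a) $G$ is independent of $(U,W,Z)$;

(b) $R\ge\rho_g$ whenever $Q_G(g)>0$;

(c) $\theta\le\eta_1$ if $Q_G(1)>0$.

The value $G=1$ stands for a true message and $G=0$ for a decoy. Condition (a) makes the two look alike to Eve. Silence is the mode with $G=0$ and constant $U,V$. The Markov chain in (7) gives

$$\rho_g=I_g(UV;X|W)-I_g(V;Z|UW)\ge I_g(U;X|W).\tag{8}$$

**Theorem 1.** *Let $\epsilon\in[0,1)$. The tuple $(R,\theta,D,\Delta)$ is $\epsilon$-achievable if and only if there are $(R,\theta)$-modes $Q_1,\dots,Q_4$ and a pmf $(w_1,\dots,w_4)$ such that*

$$\epsilon\ge\sum_t w_t\,Q_t(G=0),\tag{9}$$

$$D\le\sum_t w_t\,d_{Q_t}(S|UWZ),\tag{10}$$

$$\Delta\le\sum_t w_t\,H_{Q_t}(X|GUVWZ).\tag{11}$$

*It suffices to take $|\mathcal U|\le2|\mathcal X|+4$ and $|\mathcal V|\le|\mathcal X|+2$.*

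The proof is in Sections III and IV. In several cases decoys are not needed.

**Corollary 1.** *Let $\epsilon\in[0,1)$. The tuple $(R,\theta,D,\Delta)$ is $\epsilon$-achievable if, for some channel $P_{UV|X}$,*

$$R\ge I(UV;X|W)-I(V;Z|UW),\tag{12}$$

$$\theta\le I(UV;Y|W)-I(V;Z|UW),\tag{13}$$

$$D\le(1-\epsilon)\,d(S|UWZ)+\epsilon\, d(S|WZ),\tag{14}$$

$$\Delta\le(1-\epsilon)H(X|UVWZ)+\epsilon H(X|WZ).\tag{15}$$

*This condition is also necessary if $\epsilon=0$, or if $D=0$, or if the pmfs $P_{WZ|X=x}$, $x\in\mathcal X$, are linearly independent.*

*Proof:* See Appendix C.

**Remark 1.** For $D=0$ one may take $V$ constant. To see this, let $\lambda=I(V;Z|UW)$ and $s=1-\lambda/I(UV;X|W)$, with $s=1$ if $\lambda=0$. Let $U'$ equal $(U,V)$ with probability $s$ and an erasure otherwise. Then $I(U';X|W)=I(UV;X|W)-\lambda$ and $I(U';Y|W)\ge I(UV;Y|W)-\lambda$, and the equivocation does not decrease. For constant $W$ this recovers [5, Theorem 1] without its constraint under $\mathcal H_1$.

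**Remark 2.** If $(S,X,W,Z)$ has the same pmf under both hypotheses, then the quantities in (3) do not depend on the hypothesis, and Theorem 1 gives secrecy under both. We do not treat a second distortion constraint under a different pmf.

The next two examples show the gains from lists and from decoys. In both, $W$ is constant, $d$ is Hamming distortion and $\Delta=0$.

**Example 1.** As in [5], let $X$ be binary with probabilities $0.8$ and $0.2$. Let $Y$ be the output of an erasure channel with erasure probability $0.4$, and $Z$ the output of a binary symmetric channel with crossover probability $0.2$. Take $S=X$, $R\ge H(X)$ and $D\le d(X|Z)=0.2$. With $D'=[D-0.2\epsilon]^+/(1-\epsilon)$, the largest exponent is

$$0.6\,h(0.2)-5D'\big(h(0.32)-h(0.2)\big)\approx0.433-0.912\,D'.$$

Indeed, Corollary 1 is tight here, and the right side of (13) equals

$$I(X;Y)-I(X;Z|U)-\big[I(X;Y|UV)-I(X;Z|UV)\big].$$

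The bracket is nonnegative because $Z$ is stochastically degraded with respect to $Y$. So $V=X$ is optimal.

Let $q=\min_xP_{X|U}(x|U)$. Then $d(X|UZ)=\mathbb E\min\{q,0.2\}$ and $I(X;Z|U)=\mathbb E\psi(q)$, where $\psi(q)=h(0.2+0.6q)-h(0.2)$. On $[0,\frac12]$ the function $\psi$ is concave and increasing, so $\psi(q)\ge5\psi(0.2)\min\{q,0.2\}$. Equality holds when $U$ is $X$ erased with probability $5D'$. This proves the formula.

At $D=0.2$ the exponent is about $0.251$. With constant $V$, the right side of (13) is $0.6(h(0.2)-\mathbb E h(q))$, which is zero at $D=0.2$.

**Example 2.** Let $Y$ be a uniform bit and $Z=Y\oplus N$, where $N$ is an independent Bernoulli$(p)$ variable and $0<p<\frac12$. Take $X=(Y,Z)$, $S=Y$ and $R=\theta=1$. Then (12)–(14) allow only $D\le\epsilon p$, whereas the largest achievable distortion is $\min\{2\epsilon,1\}\,p$.

Consider a mode with $Q_G(1)>0$. Conditions (b) and (c) force $I_1(V;Z|U)=0$, $H_1(Y|UV)=0$ and $I_1(UV;Z|Y)=0$. Given $G=1$ and $U=u$, the variable $Z$ is therefore independent of $Y$, although it is obtained from $Y$ through the binary symmetric channel. Hence $Y=f(U)$ under $Q^1$ for some function $f$. This proves the first claim.

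By (a), $Q^0(f(U)\ne Z)=p$, and so $Q^0(f(U)\ne Y)\le2p$. Thus every mode has distortion at most $\min\{2Q_G(0),1\}\,p$, including trivially those with $Q_G(1)=0$. This gives the upper bound.

To attain it, take $Q_G(0)=e=\min\{\epsilon,\frac12\}$ and $V$ constant. Let $U=Y$ if $G=1$. If $G=0$, let $U=Z\oplus N'$, where $N'$ is Bernoulli$(p)$, is generated from $N$ alone, and satisfies $NN'=0$. This is a mode. Eve's best guess of $Y$ is $U$, and it is wrong with probability $2ep$.

We next ask that the hypothesis itself be hidden. Assume that under $\mathcal H_1$ the triple $(X^n,W^n,Z^n)$ has pmf $(P_{XW}P_{Z|W})^{\otimes n}$. Let $\delta_n$ be the total variation distance between the two pmfs of $(M,W^n,Z^n)$. The smallest sum of Eve's two error probabilities is then $1-\delta_n$.

**Theorem 2.** *Under this assumption, let $\epsilon\in[0,1)$ and $\delta\in[0,1]$. Replace the last two constraints in (4) by $\limsup\delta_n\le\delta$. The largest achievable exponent at rate $R$ is*

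$$\begin{cases}\max\limits_{P_{V|X}:\ I(V;X|WZ)\le R}\ I(V;Y|W)-I(V;Z|W)&\text{if }\epsilon+\delta<1,\\[2ex] \max\limits_{P_{U|X}:\ I(U;X|W)\le R}\ I(U;Y|W)&\text{if }\epsilon+\delta\ge1.\end{cases}\tag{16}$$

*Proof:* See Appendix D. A similar jump at $\epsilon+\delta=1$ is known for the wiretap channel [15].

Finally, suppose that Eve observes only $(M,Z^n)$. When $W$ is a function of $Z$, we have $I(V;Z|UW)=I(V;Z|U)-I(V;W|U)$. For general $W$ and $\epsilon=0$, this suggests replacing $I(V;Z|UW)$ in (12)–(13) by $[I(V;Z|U)-I(V;W|U)]^+$, and the right side of (14) by $d(S|UZ)$.

For $Y=X$ and $\theta=H(X|W)$, the largest distortion that this formula allows at any rate is

$$D^{(1)}=\sup_{P_{UV|X}}\big\{d(S|UZ):\ H(X|UVW)=0,\ I(V;W|U)\ge I(V;Z|U)\big\}.\tag{17}$$

The inner bound of Song, Cuff and Poor [9, Theorem 1 and Corollary 2] also guarantees at most $D^{(1)}$ when Bob must recover $X^n$ losslessly from $(M,W^n)$.

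**Theorem 3.** *For every $a>0$ there are a distortion measure and a pmf $P$, with $|\mathcal X|=8$, $Y=X$ and $S$ a function of $X$, for which the following holds. At every rate $R>H(X|W)$, a distortion $D>aD^{(1)}$ can be forced on an Eve who observes only $(M,Z^n)$. With the same codes, Bob recovers $X^n$ from $(M,W^n)$ with vanishing error probability, and attains the exponent $H(X|W)$ with $\alpha_n\to0$.*

*Proof:* See Appendix E.

## III. Optimal Coding Scheme

We use the following form of the soft-covering lemma [14], where $\imath(a;f)=\log\big(P_{F|A}(f|a)/P_F(f)\big)$.

**Lemma 1.** *Let $(A,A',F)$ be finite random variables. Draw $a(1),\dots,a(N)$ independently from $P_A$. For each $j$, draw $a'(j,1),\dots,a'(j,N')$ independently from $P_{A'|A=a(j)}$. Let $\hat P_F$ be the average of $P_{F|AA'}(\cdot|a(j),a'(j,l))$ over $(j,l)$. Then, for all $\tau,\tau'$,*

$$\mathbb E\|\hat P_F-P_F\|\le\Pr\big[\imath(A;F)>\tau\text{ or }\imath(AA';F)>\tau'\big]+\frac12\sqrt{\frac{2^\tau}N+\frac{2^{\tau'}}{NN'}}.$$

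*Proof:* See Appendix A.

It suffices to construct a code for a single mode. Alice can then draw $t$ with probability $w_t$ and append it to her message, which averages $\alpha_n$, $\beta_n$, $D_n$ and $\Delta_n$.

Fix a mode $Q$. If $Q_G(1)=0$, Alice stays silent and Bob declares $\mathcal H_1$. So assume $Q_G(1)>0$. We may take $V$ constant under $Q^0$, since this neither increases $\rho_0$ nor decreases $H(X|GUVWZ)$. If $Q_G(0)=0$, all statements about $G=0$ are to be omitted.

**Codebook generation:** Fix $\mu>0$ and set

$$N_1=\lceil2^{n(R+\mu)}\rceil,\qquad N_2=\lceil2^{nI(U;W)}\rceil,\qquad N_3=\lceil2^{n(I_1(V;WZ|U)+\mu)}\rceil.\tag{18}$$

For $m\le N_1$ and $b\le N_2$, draw $u^n(m,b)$ independently from $Q_U^{\otimes n}$. For $\ell\le N_3$, draw $v^n(m,b,\ell)$ independently by passing $u^n(m,b)$ through the memoryless channel $Q^1_{V|U}$. Conditions (a) and (b), together with (8), give

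$$\tfrac1n\log(N_1N_2)\ge I_g(U;X)+\mu,\qquad \tfrac1n\log(N_1N_2N_3)\ge I_1(UV;X)+2\mu.\tag{19}$$

**Encoder Alice:** Define an idealized pmf $\bar P$ as follows. Draw $G\sim Q_G$ and, independently, uniform indices $(M,B,L)$. If $G=1$, generate $(X^n,O^n)$ from $(u^n(M,B),v^n(M,B,L))$ through the memoryless channel $Q^1_{XO|UV}$. If $G=0$, generate it from $u^n(M,B)$ through $Q^0_{XO|U}$.

In the real system, Alice draws $G\sim Q_G$ independently of $X^n$. She then draws $(M,B,L)$ from $\bar P(\cdot|G,X^n)$, or arbitrarily if this is undefined. She sends only $M$.

**Decoder Bob:** Bob forms the list $\mathcal L$ of all $(b,\ell)$ whose codewords $u^n=u^n(M,b)$ and $v^n=v^n(M,b,\ell)$ satisfy

$$\prod_{i=1}^n\frac{Q^1_{W|UV}(W_i|u_i,v_i)}{P_W(W_i)}\ge2^{n(I_1(UV;W)-\mu)}.\tag{20}$$

He declares $\mathcal H_0$ if and only if

$$|\mathcal L|\le2^{n(I_1(V;Z|UW)+4\mu)}\tag{21}$$

and some member of $\mathcal L$ satisfies

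$$\prod_{i=1}^n\frac{Q^1_{Y|UVW}(Y_i|u_i,v_i,W_i)}{P_{Y|W}(Y_i|W_i)}\ge2^{n(I_1(UV;Y|W)-\mu)}.\tag{22}$$

**Type-II error probability:** Under $\mathcal H_1$ and given $(M,W^n)$, the sequence $Y^n$ has pmf $P_{Y|W}^{\otimes n}$. For each member of the list, the left side of (22) thus has mean at most one. Markov's inequality, the union bound and (21) give $\beta_n\le2^{-n(\eta_1-5\mu)}$ for every codebook.

**Reduction to the idealized pmf:** Under $\mathcal H_0$, the real pmf and $\bar P$ have the same conditional pmf of $(M,B,L,O^n)$ given $(G,X^n)$. Their distance is therefore

$$\sum_gQ_G(g)\,\|\bar P_{X^n|G=g}-P_X^{\otimes n}\|.$$

Its mean over codebooks vanishes by (19), Lemma 1 and the law of large numbers. Here we take $(A,A',F)=(U^n,V^n,X^n)$ under $Q^g$, with $N=N_1N_2$, with $N'=N_3$ for $g=1$ and $N'=1$ for $g=0$, and with thresholds $n\mu/2$ above the means.

**Type-I error probability:** Work under $\bar P$ given $G=1$, averaged over codebooks. The selected codewords and the sources are then i.i.d. according to $Q^1$. So $(B,L)$ satisfies (20) and (22) with probability tending to one. It remains to verify (21).

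For $b\ne B$, the left side of (20) has mean one. By Markov's inequality, the expected number of such pairs in $\mathcal L$ is at most

$$N_2N_3\,2^{-n(I_1(UV;W)-\mu)}\le4\cdot2^{n(I_1(V;Z|UW)+2\mu)}.$$

For $b=B$ and $\ell\ne L$, its conditional mean given $u^n(M,B)$ and $W^n$ is $\prod_iQ_{W|U}(W_i|u_i)/P_W(W_i)$. With probability tending to one, this is at most $2^{n(I(U;W)+\mu)}$. In that case the expected number of such pairs in $\mathcal L$ is at most $2\cdot2^{n(I_1(V;Z|UW)+3\mu)}$. Another use of Markov's inequality shows that (21) holds with probability tending to one.

**Distortion:** We reveal $B$ to Eve, which can only help her. For each $i$, define a pmf $P^{(i)}$ of $(G,M,B,W^n,Z^n,S_i)$ as follows. Draw $(G,M,B)$ as under $\bar P$, pass $u^n(M,B)$ through the memoryless channel $Q^G_{SWZ|U}$, and keep only the $i$-th symbol of $S^n$.

Given $G=0$, this is the corresponding marginal of $\bar P$. Given $G=1$, apply Lemma 1 conditionally on $u^n(m,b)$, with $A=V^n$, constant $A'$, $F=(W^n,Z^n,S_i)$, $N=N_3$, $N'=1$ and $\tau=\tau'=n(I_1(V;WZ|U)+\mu/2)$. After averaging over $u^n(m,b)$, the information density is a sum of one bounded term and $n-1$ i.i.d. terms of mean $I_1(V;WZ|U)$. Hence the mean distance between $P^{(i)}$ and the marginal of $\bar P$ vanishes, uniformly in $i$.

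By (a), $Q^g_{WZ|U}$ does not depend on $g$. Under $P^{(i)}$, the bit $G$ is therefore independent of $(M,B,W^n,Z^n)$. The conditional pmf of $S_i$ given these variables is

$$\sum_gQ_G(g)\,Q^g_{S|UWZ}(\cdot|u_i,W_i,Z_i)=Q_{S|UWZ}(\cdot|u_i,W_i,Z_i),$$

where $u_i=u_i(M,B)$ and we used (a) again.

Let $\pi$ be the empirical pmf of the pairs $(u_i(m,b),v_i(m,b,\ell))$ over all $(i,m,b,\ell)$. Eve's smallest distortion under $P^{(i)}$, averaged over $i$, is $\sum_u\pi(u)\,d_Q(S|WZ,U=u)$. Moreover, $\mathbb E\|\pi-Q^1_{UV}\|\to0$ by the law of large numbers.

**Equivocation:** Under $\bar P$, the quantity $\frac1nH(X^n|GMBLW^nZ^n)$ is linear in $\pi$. It equals $H_Q(X|GUVWZ)$ at $\pi=Q^1_{UV}$. All alphabets involved are at most exponential in $n$, so a vanishing change in total variation changes this quantity by $o(1)$. Its value in the real system is a lower bound on $\Delta_n$.

**Choice of the codebook:** Four nonnegative functions of the codebook have been shown to have vanishing mean:

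- the distance between the real and idealized pmfs;
- the idealized probability of declaring $\mathcal H_1$ given $G=1$;
- the distance between $P^{(i)}$ and the marginal of $\bar P$, averaged over $i$;
- $\|\pi-Q^1_{UV}\|$.

Choose a codebook for which their sum is at most its mean. Then

$$\alpha_n\le Q_G(0)+o(1),\qquad D_n\ge d_Q(S|UWZ)-o(1),\qquad \Delta_n\ge H_Q(X|GUVWZ)-o(1).$$

Letting $\mu\to0$ sufficiently slowly with $n$ proves achievability. ∎

## IV. Converse Proof to Theorem 1

Fix a sequence of codes satisfying (4). All random variables in this section are distributed as under $\mathcal H_0$. Let $G$ be the indicator that Bob declares $\mathcal H_0$, and define

$$T=\big\lfloor n\Pr[G=1\mid M,W^n,Z^n]\big\rfloor,\qquad C=(G,T).\tag{23}$$

Eve can compute $T$, and $H(C)\le\gamma_n:=\log(2n+2)$.

We shall condition on $C$. Our auxiliary variables contain observations from both sides of the current position. Conditioning on even one bit, such as a parity, could then destroy the required Markov chain at every position. The next lemma removes this difficulty.

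**Lemma 2.** *There is a set $\mathcal J\subseteq\{1,\dots,n\}$ with $|\mathcal J|\ge n-\gamma_n\sqrt n$ such that*

$$I\big(C,M,X^n,O_{\mathcal J\setminus\{i\}};\,O_i\,\big|\,X_i\big)\le n^{-1/2}\quad\text{for all }i\in\mathcal J.\tag{24}$$

*Proof:* See Appendix B.

Relabel the positions so that $\mathcal J=\{1,\dots,k\}$, and note that $k/n\to1$. Let $J$ be uniform on $\mathcal J$ and independent of everything else. Put $(X,O)=(X_J,O_J)$ and

$$U=(J,M,W^{J-1},W_{J+1}^k,Z^{J-1}),\qquad V=Y_{J+1}^k.\tag{25}$$

The pair $(X,O)$ has pmf $P$ and is independent of $J$. Since the source is memoryless, $I(C;X)\le I(C;X^k)/k$. Together with (24), this gives

$$I(C;X)+I(CUV;O|X)\le\gamma_n/k+n^{-1/2}.\tag{26}$$

The tuple $(T,U,W,Z)$ is a function of $(J,M,W^n,Z^n)$. Hence both $\Pr[G=1|T,U,W,Z]$ and $\Pr[G=1|T]$ lie in $[T/n,(T+1)/n)$. By uniform continuity of $h$,

$$I(G;UWZ|T)\to0.\tag{27}$$

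A subscript $c$ denotes conditioning on $C=c$, and $\rho_c,\eta_c$ are defined as in (5) and (6). We write $a_c\lesssim b_c$ if $\mathbb E[a_C-b_C]^+\to0$, and $a_c\approx b_c$ if this holds in both directions.

Let $A$ be any subtuple of $(X,O)$. The difference $H_c(A)-\frac1kH_c(A^k)$ is nonnegative. Its mean over $C$ is at most $\gamma_n/k$, because $H(A^k|C)\ge kH(A)-\gamma_n$. Consequently, for any subtuples $A,A'$,

$$\tfrac1kH_c(A^k|A'^k)\approx H_c(A|A').\tag{28}$$

The chain rule gives $\frac1kH_c(Z^k|MW^k)=H_c(Z|UW)$, and therefore

$$\tfrac1kI_c(M;Z^k|W^k)\approx I_c(U;Z|W).\tag{29}$$

**Type-II error exponent:** Summing the differences $H_c(Z^{i-1}Y_i^k|MW^k)-H_c(Z^iY_{i+1}^k|MW^k)$ over $i$ gives

$$\tfrac1k\big[H_c(Y^k|MW^k)-H_c(Z^k|MW^k)\big]=H_c(Y|UVW)-H_c(Z|UVW).$$

Thus $\frac1kH_c(Y^k|MW^k)=H_c(Y|UVW)+I_c(V;Z|UW)$. By (28),

$$\tfrac1kI_c(M;Y^k|W^k)\approx\eta_c.\tag{30}$$

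Now let $c=(1,t)$ have probability $p_c>0$, and let $P^c$ denote the pmf given $C=c$. It is at most $1/p_c$ times the unconditional pmf, and it is supported on Bob's acceptance region. Under $\mathcal H_1$, Bob's observations have pmf $P_{MW^n}P_{Y|W}^{\otimes n}$. By data processing,

$$\begin{aligned}-\log\beta_n&\le\mathrm{KL}\big(P^c_{MW^nY^n}\,\big\|\,P_{MW^n}P_{Y|W}^{\otimes n}\big)\\&=I_c(M;Y^n|W^n)+\mathrm{KL}\big(P^c_{MW^n}\|P_{MW^n}\big)+\mathrm{KL}\big(P^c_{W^nY^n}\|P^c_{W^n}P_{Y|W}^{\otimes n}\big)\\&\le I_c(M;Y^k|W^k)+(n-k)\log(|\mathcal Y||\mathcal W|)+2\log(1/p_c).\end{aligned}\tag{31}$$

Since $\mathbb E\log(1/p_C)=H(C)=o(n)$, equations (4), (30) and (31) give

$$\mathbb E\big[G\,[\theta-\eta_C]^+\big]\to0.\tag{32}$$

**Equivocation:** Let $E_i=(M,W^k,Z^k,X_{i+1}^k)$. Then

$$H_c(X^k|MW^kZ^k)=\sum_{i=1}^kH_c(X_i|E_iY_{i+1}^k)+\sum_{i=1}^kI_c(X_i;Y_{i+1}^k|E_i).$$

The first sum is at most $kH_c(X|UVWZ)$. Without conditioning on $C$, memorylessness gives $I(X_i;Y_{i+1}^k|E_i)=0$. The mean of the second sum is therefore at most

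$$\sum_iI(X_i;Y_{i+1}^kC|E_i)=\sum_iI(X_i;C|E_iY_{i+1}^k)\le\sum_iI(X_iY_i;C|E_iY_{i+1}^k)\le\gamma_n.$$

It follows that

$$\tfrac1kH_c(X^k|MW^kZ^k)\lesssim H_c(X|UVWZ).\tag{33}$$

Moreover, $n\Delta_n\le H(X^k|CMW^kZ^k)+\gamma_n+(n-k)\log|\mathcal X|$, so

$$\Delta_n\le H(X|TGUVWZ)+o(1).\tag{34}$$

**Rate:** For every $c$,

$$\begin{aligned}\log|\mathcal M_n|&\ge I_c(M;X^kZ^k|W^k)\\&=I_c(M;Z^k|W^k)+H_c(X^k|W^kZ^k)-H_c(X^k|MW^kZ^k).\end{aligned}$$

Dividing by $k$ and using (28), (29) and (33), we obtain

$$\rho_c\lesssim R.\tag{35}$$

**Distortion:** At each position $i\le k$, Eve can compute the value that $(T,U,W,Z)$ takes when $J=i$. Hence

$$D_n\le d(S|TUWZ)+(1-k/n)\,d_{\max}.\tag{36}$$

**Concluding the proof:** Consider any pmf $Q$ of $(G,U,V,X,O)$ under which $(X,O)$ lies in the support of $P$. Define its defect as

$$\begin{aligned}\mathrm{def}(Q)={}&\mathrm{KL}\big(Q\,\|\,Q_GP_{XO}Q_{UV|GX}\big)+I(G;UWZ)\\&+\sum_gQ_G(g)[\rho_g-R]^++Q_G(1)[\theta-\eta_1]^+,\end{aligned}\tag{37}$$

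where terms of weight zero are omitted. The defect is nonnegative, and it vanishes exactly for $(R,\theta)$-modes. Its first term equals

$$-\mathbb E_Q\log P(X,O)-H(X|G)-H(O|GUVX).$$

So the defect is continuous in $Q$ when the alphabets are fixed.

Let $Q_t$ be the pmf of $(G,U,V,X,O)$ given $T=t$. The mean of the first term of $\mathrm{def}(Q_T)$ is the left side of (26). By (26), (27), (32) and (35),

$$\mathbb E\,\mathrm{def}(Q_T)\to0.\tag{38}$$

Before passing to the limit, we bound the alphabets. The vector

$$\Gamma(Q)=\big(\mathrm{def}(Q),\ Q_G(0),\ d(S|UWZ),\ H(X|GUVWZ)\big)$$

is determined by $Q_{GXO}$ and the following eight numbers, where $g\in\{0,1\}$:

$$\begin{gathered}H(G|UWZ),\qquad d(S|UWZ),\qquad Q_G(g)H_g(Z|UW),\\ H(O|GUVX),\qquad Q_G(g)H_g(X|UVWZ),\qquad Q_G(1)\big[H_1(Y|UVW)-H_1(Z|UVW)\big].\end{gathered}\tag{39}$$

For fixed $(g,u)$, the pmf $Q_{XO|g,u}$ and the contributions to the second line are averages over $v$ of functions of $Q_{XO|g,u,v}$. By Carathéodory's theorem, we can reweight $v$ so that these averages are preserved and at most $|\mathcal X||\mathcal O|+3$ values remain. These values may be relabeled separately for each $(g,u)$.

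Next, $Q_{GXO}$ and all of (39) are averages over $u$ of functions of $Q_{GVXO|u}$. So at most $2|\mathcal X||\mathcal O|+8$ values of $u$ are needed. All vectors $\Gamma(Q_t)$ therefore lie in one compact set, namely the image under $\Gamma$ of the pmfs on these bounded alphabets.

The convex hull of this set is compact. Along a subsequence, $\mathbb E\,\Gamma(Q_T)$ thus converges to a point of the hull. By (4), (34), (36) and (38), this point is $(0,e^*,D^*,\Delta^*)$ with

$$e^*\le\limsup\Pr[G=0]\le\epsilon,\qquad D^*\ge D,\qquad\Delta^*\ge\Delta.$$

Defects are nonnegative, so every pmf with positive weight in the corresponding convex combination is a mode. By Carathéodory's theorem in $\mathbb R^3$, four modes suffice. This proves (9)–(11).

For the stated cardinalities, repeat the reduction within each mode, where the channel $P_{O|X}$ is now fixed. For each $(g,u)$ it suffices to preserve $Q_{X|g,u}$ and the last two expressions in (39), which needs $|\mathcal X|+2$ values of $v$. When reweighting $u$, preserve $Q^0_X$, $Q^1_X$, $\rho_0$, $\rho_1$, $\eta_1$, the distortion and the equivocation. This needs $2|\mathcal X|+4$ values. Condition (a) is retained because $Q_{G|UWZ}$ does not change. ∎

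## V. Conclusion

We determined the tradeoff between rate, type-II error exponent, and an eavesdropper's distortion and equivocation under $\mathcal H_0$, for finite alphabets and every $\epsilon\in[0,1)$. The result covers testing against independence, and testing against conditional independence when the eavesdropper observes the conditioning sequence. Lists trade exponent for distortion, and decoys can make better use of the type-I error probability than silence does.

Two cases remain open. One has separate distortion constraints for two different eavesdropper channels. In the other, the eavesdropper lacks the conditioning sequence, and Theorem 3 shows that the two-layer formula is then not the answer.

## Appendix A: Proof of Lemma 1

Call $(a,a',f)$ good if $\imath(a;f)\le\tau$ and $\imath(aa';f)\le\tau'$. Split $\hat P_F=\hat P_{\rm good}+\hat P_{\rm bad}$ accordingly. Since $\mathbb E\hat P_F=P_F$, it suffices to bound the deviation of each part from its mean. The bad part contributes at most the probability that $(A,A',F)$ is not good.

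Fix $f$ with $P_F(f)>0$, and let $\zeta(a,a')=2^{\imath(aa';f)}\mathbf 1\{(a,a',f)\text{ is good}\}$. Under $P_{AA'}$ we have $\mathbb E\zeta\le1$, $\zeta\le2^{\tau'}$ and $\mathbb E[\zeta|A]\le2^\tau$. Hence

$$\operatorname{Var}\frac{\hat P_{\rm good}(f)}{P_F(f)}\le\frac1N\Big(\mathbb E\big[\mathbb E[\zeta|A]^2\big]+\frac{\mathbb E\zeta^2}{N'}\Big)\le\frac{2^\tau}N+\frac{2^{\tau'}}{NN'}.$$

Take square roots, multiply by $P_F(f)/2$ and sum over $f$. ∎

## Appendix B: Proof of Lemma 2

Given $X_i$, the variable $O_i$ is independent of $(M,X^n,O_{\mathcal J\setminus\{i\}})$. The left side of (24) therefore equals

$$I(C;O_i|M,X^n,O_{\mathcal J\setminus\{i\}})=F(\mathcal J)-F(\mathcal J\setminus\{i\}),$$

where $F(\mathcal J)=I(C;O_{\mathcal J}|M,X^n)\in[0,\gamma_n]$.

Start from $\mathcal J=\{1,\dots,n\}$. As long as some $i\in\mathcal J$ violates (24), delete it. Each deletion lowers $F$ by more than $n^{-1/2}$, so there are at most $\gamma_n\sqrt n$ deletions. ∎

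## Appendix C: Proof of Corollary 1

For sufficiency, combine a mode with $G=1$ and the silent mode, with weights $1-\epsilon$ and $\epsilon$.

For necessity, take the modes of positive weight in Theorem 1. Each satisfies

$$H(X|GUVWZ)\le Q_G(1)H_1(X|UVWZ)+Q_G(0)H(X|WZ).$$

Unless $D=0$, in which case (14) is void, we also need

$$d(S|UWZ)\le Q_G(1)\,d_1(S|UWZ)+Q_G(0)\,d(S|WZ).\tag{40}$$

This is clear when $G$ is constant, which covers $\epsilon=0$. Otherwise, (a) gives

$$\sum_x\big(Q^0_{UX}(u,x)-Q^1_{UX}(u,x)\big)P_{WZ|X=x}=0\quad\text{for every }u.$$

Linear independence yields $Q^0_{UX}=Q^1_{UX}$. Then $d(S|UWZ)=d_1(S|UWZ)\le d(S|WZ)$, and (40) follows.

Let $e=\sum_tw_tQ_t(G=0)\le\epsilon$. Draw $t$ independently of the sources with probability $w_tQ_t(G=1)/(1-e)$. Generate $(U,V)$ from $X$ according to $Q_t^1$, and include $t$ in $U$. Averaging gives (12)–(15) with $e$ in place of $\epsilon$. The right sides of (14) and (15) are nondecreasing in this parameter. ∎

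## Appendix D: Proof of Theorem 2

Suppose first that $\epsilon+\delta\ge1$. Alice stays silent with probability $\epsilon$ and otherwise uses a mode with $G=1$ and constant $V$. When she is silent, Eve's observations have the same pmf under both hypotheses. So $\delta_n\le1-\epsilon\le\delta$. The converse follows from Corollary 1 and Remark 1 with $D=\Delta=0$.

Now let $\epsilon+\delta<1$. For achievability, use the code of Section III with $G=1$ and constant $U$. Under $P^{(i)}$, the message is uniform and independent of $(W^n,Z^n)\sim P_{WZ}^{\otimes n}$. Eve's pmf under $\mathcal H_0$ is within $o(1)$ of this product. Her pmf under $\mathcal H_1$ is $P_{MW^n}P_{Z|W}^{\otimes n}$, so it is within $o(1)$ of the same product. Hence $\delta_n\to0$.

For the converse, let $G$ indicate that Bob declares $\mathcal H_0$ and that Eve's likelihood ratio $P_{MW^nZ^n}/(P_{MW^n}P_{Z|W}^{\otimes n})$ is at most $n$. The ratio exceeds $n$ with probability at most $1/n$ under $\mathcal H_1$, and hence at most $\delta_n+1/n$ under $\mathcal H_0$. Thus

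$$\limsup\Pr[G=0]\le\epsilon+\delta<1.$$

The derivation of (23)–(38) applies to this $G$, since it uses only that $G=1$ implies acceptance. For $c=(1,t)$, the decomposition in (31), with $Z$ in place of $Y$, gives

$$I_c(M;Z^n|W^n)\le\mathrm{KL}\big(P^c_{MW^nZ^n}\,\|\,P_{MW^n}P_{Z|W}^{\otimes n}\big)\le\log(n/p_c).$$

Also, $I_c(M;Z^k|W^k)\le I_c(M;Z^n|W^n)+(n-k)\log|\mathcal W|$. By (29), the limit (38) remains true when $Q_G(1)I_1(U;Z|W)$ is added to the defect. This term is determined by $Q_{GXO}$ and (39), so the compactness argument is unchanged.

We obtain a mode with $Q_G(1)>0$ and $I_1(U;Z|W)=0$. For $V'=(U,V)$, conditions (b) and (c) read

$$R\ge I_1(V';X|WZ),\qquad\theta\le I_1(V';Y|W)-I_1(V';Z|W).$$

This is the first line of (16). ∎

## Appendix E: Proof of Theorem 3

Fix an integer $j>2a$ and put $\kappa=2\cdot3^{-j}/j$. The source is defined as follows.

- $S$ is uniform on $\mathbb F_2^2$, $K$ is an independent bit with $H(K)=\kappa$, and $X=(S,K)$.
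- $\Lambda$ is independent of $X$ and uniform on the three nonzero linear forms on $\mathbb F_2^2$. We set $W'=(\Lambda,\Lambda(S))$ and $W=(K,W')$.
- $Z$ equals $S$ with probability $2/3$ and is erased otherwise.

Let $d(s,\hat s)=\mathbf 1\{s=\hat s\}$ with $\hat s\in\mathbb F_2^2$. Eve's task is thus to name a value that $S$ did not take.

**Upper bound on $D^{(1)}$:** For a pmf $p$ of $S$, let

$$f(p)=I_p(S;Z)-I_p(S;W')=\tfrac23H(p)-\tfrac13\sum_\Lambda H_p(\Lambda(S)).$$

We show that $f$ is concave. The level sets of the three forms are exactly the six two-element subsets of $\mathbb F_2^2$. Let $p>0$, and consider a direction $(p_sy_s)_s$ with $\sum_sp_sy_s=0$. Up to a positive factor, the second derivative of $f$ in this direction is

$$\sum_{\{s,s'\}}\frac{(p_sy_s+p_{s'}y_{s'})^2}{p_s+p_{s'}}-2\sum_sp_sy_s^2.\tag{41}$$

Each term of the first sum equals

$$p_sy_s^2+p_{s'}y_{s'}^2-\frac{p_sp_{s'}(y_s-y_{s'})^2}{p_s+p_{s'}}.$$

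Now $p_s+p_{s'}\le1$ and $\sum_{\{s,s'\}}p_sp_{s'}(y_s-y_{s'})^2=\sum_sp_sy_s^2$. So (41) is at most $(3-1-2)\sum_sp_sy_s^2=0$, as claimed.

The function $f$ vanishes at point masses and equals $1/3$ at the uniform pmf. Every $p$ is a mixture of point masses and the uniform pmf, with weight $4\min_sp_s$ on the latter. Hence $f(p)\ge\frac43\min_sp_s$, and

$$d(S|UZ)=\tfrac13\,\mathbb E\min_sP_{S|U}(s|U)\le\tfrac14\big[I(S;Z|U)-I(S;W'|U)\big].\tag{42}$$

If $(U,V)$ is feasible in (17), then

$$0\le I(V;W|U)-I(V;Z|U)=I(X;W|U)-I(X;Z|U)-H(X|UVZ).$$

Thus $I(S;Z|U)=I(X;Z|U)\le I(X;W|U)\le I(S;W'|U)+\kappa$. By (42), $D^{(1)}\le\kappa/4$.

**A better code:** We use [9, Corollary 2], which in our notation states the following. Suppose that $R>H(X|W)$ and that a channel $P_{U|X}$ satisfies $I(X;W|U)>I(X;Z|U)$. Then there are rate-$R$ codes with which Bob recovers $X^n$ with vanishing error probability, while Eve's distortion is at least $d(S|UZ)-o(1)$.

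Apply this result to blocks of $j$ letters, with the average distortion over a block and with

$$U=(S_2-S_1,\dots,S_j-S_1).$$

Fewer than $j$ letters are left over, and these are sent uncoded.

Given $(U,W^j)$, one bit of $S_1$ remains unknown if all $j$ forms coincide, and none remains otherwise. Given $(U,Z^j)$, both bits remain unknown if all $j$ symbols are erased, and none remains otherwise. Therefore

$$H(X^j|UW^j)=3\cdot3^{-j}<2\cdot3^{-j}+j\kappa=H(X^j|UZ^j).$$

The condition of the corollary holds, and Eve's distortion per letter is

$$D=\frac{3^{-j}}4=\frac j2\cdot\frac\kappa4>aD^{(1)}.$$

Finally, let $\hat X^n$ be Bob's reconstruction from $(M,W^n)$. He declares $\mathcal H_0$ if and only if $Y^n=\hat X^n$ and

$$P_{X|W}^{\otimes n}(\hat X^n|W^n)\le2^{-nH(X|W)+n^{2/3}}.$$

Then $\alpha_n\to0$ by Chebyshev's inequality, and $\beta_n\le2^{-nH(X|W)+n^{2/3}}$. ∎
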